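# A sharp threshold for separating posterior from propensity in the double logistic positive-unlabeled model with Gaussian features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the double logistic model of positive-unlabeled (PU) learning, the probability of observing a label is the product of a logistic class posterior and a logistic propensity score. The data determine the two factors only up to interchange, so the posterior is assumed to be the factor whose coefficient vector has the larger $l_1$ norm. Rejchel, Teisseyre and Mielniczuk proved that joint empirical risk minimization with $n$ examples and $p$ features is risk consistent when $\log p=o(n)$. We ask when this can be improved to recovery of the posterior.

We assume that the features are standard Gaussian and that the coefficient vectors lie in a sufficiently large $l_1$ ball. Their Gram matrix converges, up to interchange, to a positive definite limit, and their $l_1$ norms differ by at least a bounded gap $\Delta$. Minimax consistency of posterior estimation and of classification then has a sharp threshold at $n=\kappa^2p^2/(\Delta^2\log p)$, where $\kappa$ is a bivariate analogue of Bernstein's constant. Thus classification needs exponentially more data than risk consistency.

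The cause is the choice of norm. For a fixed gap and radius, ordering by any symmetric norm not equivalent to $l_1$ needs only $\log p=o(n)$. Every symmetric norm equivalent to $l_1$ needs at least order $p^2/\log p$ examples on a large enough ball.

**Keywords:** positive-unlabeled learning, propensity score, identifiability, minimax lower bound, nonsmooth functional

## 1. Introduction

### 1.1. PU learning

In PU learning a classifier is trained on data in which some positive examples are labeled and all other examples are not [1]. In a medical register, for instance, a patient without a diagnosis may be healthy or merely untested. The probability of a label at $x$ is $y(x)e(x)$, where $y$ is the class posterior and $e$ is the propensity score. The data describe the product, while classification depends on $y$ alone.

If both factors are logistic, they are identifiable up to interchange [2]. In [2, 3] the remaining ambiguity is removed by assuming that the coefficient vector of $y$ has the larger $l_1$ norm. Both papers remark that any other norm would serve as well. This is correct for identifiability. We show that the amount of data needed to use the assumption depends very strongly on the norm.

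### 1.2. Related works

The double logistic model is studied in [2, 4]. Rejchel, Teisseyre and Mielniczuk [3] bound the joint excess risk on an $l_1$ ball of radius $r$ by a multiple of $r\sqrt{\log p/n}$, and deduce risk consistency for $\log p=o(n)$. The joint risk is symmetric in the two factors, so this does not say whether they are ordered correctly. Coudray et al. [5] give upper and minimax lower bounds for classification with a known propensity score, where no interchange arises. We are not aware of earlier lower bounds for the ordering step.

The closest mathematical results concern nonsmooth functionals. Lepski, Nemirovski and Spokoiny [6] estimate $L_r$ norms in white noise. Cai and Low [7] show that the $l_1$ norm of a $p$-dimensional Gaussian mean, observed with variance $1/n$, has minimax error of order $p/\sqrt{n\log p}$. They find the sharp constant when the means are bounded in units of the noise level, and the order in general. Related testing problems are studied by Kania et al. [8].

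From [6, 7] we take two ideas: unbiased estimation of an approximant, and construction of priors by duality. Priors whose characteristic functions agree at low frequencies appear, for example, in [9]. The one-step correction is due to Le Cam [10, Section 5.7]. In our problem the likelihood is nonlinear, it does not factor over coordinates, and the errors in the two vectors are correlated. We reduce it to a bivariate Gaussian model in both directions without losing the leading constant.

### 1.3. Contribution and proposed method

All results assume standard Gaussian features and a well-conditioned Gram matrix of the two coefficient vectors.

1. For a bounded gap $\Delta$ and a large enough $l_1$ ball, no method is uniformly consistent for the posterior or for classification below $\kappa^2p^2/(\Delta^2\log p)$ examples (Theorem 1). These instances satisfy the assumptions of [3].
2. A debiased comparison of the norms attains this threshold, including the constant (Theorem 3).
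3. For fixed gaps and large fixed radii, we characterize the symmetric norms for which $\log p=o(n)$ suffices. They are exactly those not equivalent to $l_1$ (Theorem 2).

## 2. Ordering the factors of the double logistic model

### 2.1. Preliminaries

We observe $n$ independent copies of $(X,S)$, where $X\in\mathbb R^p$ and $S\in\{0,1\}$ is the label indicator. The class $Y\in\{0,1\}$ is hidden, and $S\le Y$. Put $y(x)=P(Y=1|X=x)$, $e(x)=P(S=1|Y=1,X=x)$ and $\sigma(t)=1/(1+\exp(-t))$.

**Assumption 1.** $y(x)=\sigma(\beta^Tx)$, $e(x)=\sigma(\gamma^Tx)$ and $X\sim N(0,I_p)$.

This assumption holds throughout, and all limits are taken as $p\to\infty$. We treat $\theta=(\beta,\gamma)$ as a $p\times2$ matrix with rows $\theta_j$. Table 1 lists further notation.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$, $\lvert\cdot\rvert_1$ | entrywise Euclidean and $l_1$ norms |
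| $\theta^\circ=(\gamma,\beta)$ | interchanged parameter |
| $d(\theta,\vartheta)$ | $\min(\lVert\theta-\vartheta\rVert,\lVert\theta^\circ-\vartheta\rVert)$ |
| $P_\theta=P_{\theta^\circ}$ | law of $(X,S)$ |
| $\mathcal K_M$ | $\{\theta: M^{-1}I_2\preceq\theta^T\theta\preceq MI_2\}$ |
| $\mathcal Ff$ | Fourier transform, $\int \exp(-i\omega^Tx)f(x)\,dx$ |
| spectrum of $f$ | support of the tempered distribution $\mathcal Ff$ |

For $u\in\mathbb R^2$ let $\ell(1,u)=\sigma(u_1)\sigma(u_2)$, $\ell(0,u)=1-\ell(1,u)$ and $g(s,u)=\nabla_u\log\ell(s,u)$. Since
$$\ell(0,u)=\frac{1+e^{u_1}+e^{u_2}}{(1+e^{u_1})(1+e^{u_2})},$$
the first and second derivatives of $\log\ell$ and of $\ell$ are bounded. The joint empirical risk is $Q_n(\vartheta)=-n^{-1}\sum_i\log\ell(S_i,\vartheta^TX_i)$. As in [3], $\tilde\theta$ is a minimizer of $Q_n$ over $|\vartheta|_1\le w$.

We measure performance on a class $\Theta$ by
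$$\mathcal A_n(\Theta)=\inf_{\hat y}\sup_{\theta\in\Theta}\mathbb E|\hat y(X)-y(X)|,$$
$$\mathcal E_n(\Theta)=\inf_{\hat Y}\sup_{\theta\in\Theta}\big[P(\hat Y(X)\ne Y)-\mathbb E\min(y(X),1-y(X))\big].$$
Here $(X,Y)$ is a new observation, and the infima run over all $[0,1]$-valued estimators and all classifiers.

Fix a positive definite $2\times2$ matrix $G$. Let $\mathcal G_p$ consist of those $\theta$ for which the Gram matrix of $\theta$ or of $\theta^\circ$ is within $1/\log p$ of $G$. For a norm $\mathsf N$ put
$$\Theta_{\mathsf N}(\Delta,w)=\{\theta\in\mathcal G_p:\ |\theta|_1\le w,\ \mathsf N(\beta)-\mathsf N(\gamma)\ge\Delta\}.$$
We write $\Theta_1$ when $\mathsf N$ is the $l_1$ norm.

Let $U\sim N(0,G)$ and $P(S=s|U)=\ell(s,U)$. Define
$$a(G)=\tfrac12\mathbb E|\sigma(U_1)-\sigma(U_2)|,\qquad b(G)=\tfrac12\mathbb E\Big[\min_{l=1,2}|2\sigma(U_l)-1|\,1\{U_1U_2<0\}\Big],$$
$$J(G)=\mathbb E\,g(S,U)g(S,U)^T,\qquad \Sigma(G)=J(G)^{-1}.$$
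Both $a(G)$ and $b(G)$ are positive. The matrix $J(G)$ is continuous in $G$. It is positive definite because $g(1,u)=(\sigma(-u_1),\sigma(-u_2))^T$ ranges over $(0,1)^2$.

Finally, let $D(x)=|x_1|-|x_2|$ on $\mathbb R^2$, and $D(\theta)=\sum_jD(\theta_j)=|\beta|_1-|\gamma|_1$. For positive definite $\Sigma$ put $\Omega_\Sigma=\{\omega:\omega^T\Sigma\omega\le1\}$ and
$$\kappa(\Sigma)=\inf\{\|D-f\|_\infty:\ f\text{ real and Lipschitz, with spectrum in }\Omega_\Sigma\}.\tag{1}$$
The univariate analogue of (1), for $|x|$ and $[-1,1]$, is Bernstein's constant $B=0.2801\ldots$; see [11, 12].

**Lemma 1.** *The infimum in (1) is attained and positive. It equals the supremum of $\int D\psi$ over real Schwartz functions $\psi$ with $\int|\psi|=1$ and $\mathcal F\psi=0$ on $\Omega_\Sigma$. The function $\kappa$ is monotone, continuous and invariant under interchange of coordinates, and $\kappa(t^2\Sigma)=t\kappa(\Sigma)$ for $t>0$. Moreover,*
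$$B\max\big(\sqrt{\Sigma_{11}},\sqrt{\Sigma_{22}}\big)\le\kappa(\Sigma)\le B\big(\sqrt{\Sigma_{11}}+\sqrt{\Sigma_{22}}\big).$$

All lemmas are proved in the Appendix.

### 2.2. Theoretical analysis of the ordering assumption

**Theorem 1.** *Fix $G$, $\Delta_0>0$ and $\varepsilon\in(0,1)$. There is $w_0$ such that the following holds for every constant $w\ge w_0$ and every sequence $\Delta=\Delta_p\in(0,\Delta_0]$. Let $\Theta=\Theta_1(\Delta,w)$ and*
$$n_*=\frac{\kappa(\Sigma(G))^2\,p^2}{\Delta^2\log p}.$$

*(a) If $n\le(1-\varepsilon)n_*$, then $\liminf\mathcal A_n(\Theta)\ge a(G)$ and $\liminf\mathcal E_n(\Theta)\ge b(G)$. If also $\log p=o(n)$, then $\mathcal A_n(\Theta)\to a(G)$.*

*(b) If $n\ge(1+\varepsilon)n_*$, then $\mathcal A_n(\Theta)\to0$ and $\mathcal E_n(\Theta)\to0$. This part holds also for $w=\infty$.*

The minimax error of the posterior is therefore asymptotically constant from $n\gg\log p$ up to the threshold, and then drops to zero. The lower bounds carry over to larger classes. In particular, they apply to the growing radii and sub-Gaussian designs of [3, Theorem 2].

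For an example take $G=r^2I_2$, so that half of the positives are labeled. As $r$ grows, the Bayes error tends to $0$, while the unavoidable excess error $b(G)$ tends to $1/4$.

Call a norm $\mathsf N$ on finitely supported sequences *symmetric* if it is invariant under permutations and sign changes and $\mathsf N(1,0,\ldots)=1$. Let $\mathbf 1_k$ consist of $k$ ones, and put $\alpha=\inf_k\mathsf N(\mathbf 1_k)/k$. Averaging over permutations and the triangle inequality give
$$\alpha|x|_1\le\mathsf N(x)\le|x|_1.\tag{2}$$
Hence $\mathsf N$ is equivalent to $l_1$ exactly when $\alpha>0$. Every $l_q$ norm with $q>1$ has $\alpha=0$.

**Theorem 2.** *Fix a symmetric norm $\mathsf N$, a positive definite $G$ and $\Delta>0$.*

*(a) Let $\alpha=0$, fix $M$ and $w$, and let $\log p=o(n)$. Order the columns of $\tilde\theta$ by decreasing $\mathsf N$. Then $\|\tilde\theta-\theta\|\to0$ in probability, uniformly over $\theta\in\mathcal K_M$ with $|\theta|_1\le w$ and $\mathsf N(\beta)-\mathsf N(\gamma)\ge\Delta$. In particular, both minimax risks on $\Theta_{\mathsf N}(\Delta,w)$ tend to zero.*

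*(b) Let $\alpha>0$ and $K\ge1$. There are constants $c,w>0$ such that, for $n\le cp^2/\log p$, we have $\liminf\mathcal A_n(\Theta)\ge a(G)$ and $\liminf\mathcal E_n(\Theta)\ge b(G)$ on*
$$\Theta=\{\theta\in\Theta_{\mathsf N}(\Delta,w):\ \mathsf N(\beta)\ge K\,\mathsf N(\gamma)\}.$$

By (b), knowing that $|\beta|_1\ge100|\gamma|_1$ does not lower the order of the required sample size.

The proofs use two lemmas. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Define the information operator on $p\times2$ matrices by $\mathcal J_\theta A=\mathbb E_\theta[XX^TA\,gg^T]$, where $g=g(S,\theta^TX)$.

**Lemma 2.** *We have $H(P_\theta,P_\vartheta)\le C\|\theta-\vartheta\|$ with an absolute constant $C$. For all $M,M'$ there is $c>0$, independent of $p$, such that for $\theta\in\mathcal K_M$, $\|\vartheta\|\le M'$ and all $A$,*
$$H(P_\theta,P_\vartheta)\ge c\,d(\theta,\vartheta),\qquad\langle A,\mathcal J_\theta A\rangle\ge c\|A\|^2 .$$

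Let $Q=\mathbb E_\theta Q_n$. For standard Gaussian features and $p\ge2$, the proof of [3, Theorem 1] establishes, without using the ordering assumption,
$$\mathbb E\sup_{|\vartheta-\theta|_1\le r}|(Q_n-Q)(\vartheta)-(Q_n-Q)(\theta)|\le32r\sqrt{\log p/n}.$$
If $|\theta|_1\le w$, the supremum with $r=2w$ bounds $Q(\tilde\theta)-Q(\theta)$. This difference is a Kullback–Leibler divergence, so it is at least $H^2(P_\theta,P_{\tilde\theta})$. Lemma 2 therefore gives
$$\mathbb E\,d(\theta,\tilde\theta)^2\le C_{M,w}\sqrt{\log p/n}\qquad\text{for }\theta\in\mathcal K_M,\ |\theta|_1\le w.\tag{3}$$
So the unordered pair is easy to learn, and the whole difficulty lies in its order.

**Lemma 3.** *Let $\nu_+,\nu_-$ be probability measures on $\mathbb R^2$ with all moments finite and $\mathcal F\nu_+=\mathcal F\nu_-$ on $\Omega_{\Sigma(G)}$. Fix $\lambda>1$ and $k$, and suppose that $t=p/(\lambda\sqrt{n\log p})$ is bounded. Let $\theta_0\in\mathbb R^{k\times2}$, possibly depending on $p$, satisfy $\theta_0^T\theta_0=G$. Then there are random $p\times 2$ matrices $\theta_\pm=\binom{\theta_0}{h_\pm}$ such that:*

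*(i) $\mathbb E\|h_\pm\|^2=O(1/p)$, so that $P(\theta_\pm\in\mathcal G_p)\to1$;*

*(ii) the $l_1$ norm of column $l$ of $h_\pm$, divided by $t$, tends in probability to $\int|x_l|\,d\nu_\pm$;*

*(iii) the total variation distance between the mixtures $\mathbb EP_{\theta_+}^n$ and $\mathbb EP_{\theta_-}^n$ tends to zero.*

We use Lemma 3 through the following implication:
$$P(\theta_+\in\Theta)\to1,\ \ P(\theta_-^\circ\in\Theta)\to1\quad\Longrightarrow\quad\liminf\mathcal A_n(\Theta)\ge a(G),\ \ \liminf\mathcal E_n(\Theta)\ge b(G).\tag{4}$$

To verify it, let $y_1,y_2$ be the logistic functions given by the columns of $\theta_0$. By (i), the posteriors under $\theta_+$ and $\theta_-^\circ$ are at expected $L^1$ distance $o(1)$ from $y_1$ and $y_2$, respectively. The excess error of a fixed classifier $\hat Y$ is
$$\mathbb E\big[(2y-1)_+1\{\hat Y=0\}+(1-2y)_+1\{\hat Y=1\}\big].$$
Thus both losses are bounded by $1$ and Lipschitz in $y\in L^1$. By (iii), the maximal risk of any method is, up to $o(1)$, at least the average of its losses against $y_1$ and $y_2$ under one and the same sample distribution. For an estimator these two losses sum to at least $2a(G)$, by the triangle inequality. For a classifier they sum to at least $2b(G)$, because it contradicts one of the two Bayes rules wherever they differ. This proves (4).

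**Proof of Theorem 2.** (a) Choose $k$ with $2w\mathsf N(\mathbf 1_k)/k<\Delta/2$. By (3), $d(\theta,\tilde\theta)\le2w/k$ with probability tending to one, uniformly in $\theta$. Match the columns so as to attain $d$. Each column $x$ of the error then satisfies $|x|_\infty\le2w/k$ and $|x|_1\le2w$.

Hence $kx/(2w)$ is a convex combination of $\{0,\pm1\}$-vectors with at most $k$ nonzero entries, and $\mathsf N(x)<\Delta/2$. Ordering by $\mathsf N$ therefore selects this matching, and (3) gives consistency. Both risks vanish, since $\sigma$ is Lipschitz and the excess error of the plug-in classifier is at most $2\mathbb E|\hat y-y|$.

(b) Choose $R$ with $\Omega_{\Sigma(G)}\subset[-R,R]^2$, and a real Schwartz function $\varphi$ with $\mathcal F\varphi=1$ on $[-R,R]$. For small $\eta>0$ put
$$r(x)=\tfrac12[\varphi(x-\eta)+\varphi(x+\eta)]-\varphi(x).$$
Then $\int r=0$, and $\int(1+|x|)|r|=O(\eta^2)$ by Taylor's formula. Let $r^+,r^-$ be the positive and negative parts of $r$. The measures
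$$\tfrac12(\delta_\eta+\delta_{-\eta})+r^-dx\qquad\text{and}\qquad\delta_0+r^+dx$$
have equal mass, and their Fourier transforms agree on $[-R,R]$. Normalize them to probability measures $\mu_1$ and $\mu_0$. Their first absolute moments are $m_1=\eta+O(\eta^2)$ and $m_0=O(\eta^2)$. Fix $\eta$ so that $\alpha m_1>Km_0$.

Minimax risks do not increase with $n$, so we may take $n=\lfloor cp^2/\log p\rfloor$. Apply Lemma 3 with $\nu_+=\mu_1\otimes\mu_0$, $\nu_-=\mu_0\otimes\mu_1$, $\lambda=2$ and $\theta_0=G^{1/2}$. Then $t\to t_0=1/(2\sqrt c)$. Take $c$ so small that
$$\alpha t_0m_1>K(|\theta_0|_1+t_0m_0)+\Delta,$$
and let $w=|\theta_0|_1+t_0(m_0+m_1)+1$. By (2) and Lemma 3(i)–(ii), both $\theta_+$ and $\theta_-^\circ$ lie in $\Theta$ with probability tending to one. Now apply (4). ∎

**Proof of Theorem 1(a).** For the lower bounds we may take $n=\lfloor(1-\varepsilon)n_*\rfloor$. Write $\kappa=\kappa(\Sigma(G))$. By Lemma 1 there are $\lambda>1$ and a function $\psi$ as in that lemma such that
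$$\kappa':=\int D\psi>\lambda\kappa\sqrt{1-\varepsilon}.$$
Since $\int\psi=\mathcal F\psi(0)=0$, the functions $|\psi|\pm\psi$ are densities of probability measures $\nu_\pm$. These satisfy the conditions of Lemma 3, and $\int D\,d\nu_\pm=c_0\pm\kappa'$ with $c_0=\int D|\psi|$. Also $t/\Delta\to1/(\lambda\kappa\sqrt{1-\varepsilon})$. Hence $t$ is bounded and $\lim\kappa't/\Delta>1$.

We cancel the offset $c_0$ through the choice of $\theta_0$. For $k\ge3$ the set $\{\theta_0\in\mathbb R^{k\times2}:\theta_0^T\theta_0=G\}$ is an orbit of $SO(k)$, so it is connected. It contains the matrix with columns $(\sqrt{G_{11}},0,\ldots,0)$ and $(G_{12}/\sqrt{G_{11}},v,\ldots,v)$, where $(k-1)v^2=\det G/G_{11}$. For this matrix
$$D\le\sqrt{G_{11}}-\sqrt{(k-1)\det G/G_{11}},$$
which tends to $-\infty$ with $k$. Reversing the roles of the columns gives values tending to $+\infty$. So for a large fixed $k$ we can choose $\theta_0$ with $D(\theta_0)=-c_0t$.

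Lemma 3(ii) now gives $D(\theta_\pm)/t\to\pm\kappa'$ in probability. With probability tending to one, we therefore have $D(\theta_+)\ge\Delta$ and $D(\theta_-^\circ)\ge\Delta$, and also $|\theta_\pm|_1\le\sqrt{2k\operatorname{tr}G}+Ct\le w_0$. Here $w_0$ depends only on $G,\Delta_0,\varepsilon$. The lower bounds follow from (4).

If $\log p=o(n)$, take $\hat y(x)=[\sigma(\tilde\beta^Tx)+\sigma(\tilde\gamma^Tx)]/2$. By (3) it estimates $(y+e)/2$ consistently in $L^1$, uniformly on $\Theta$. Its error is thus $a(\theta^T\theta)+o(1)=a(G)+o(1)$. ∎

### 2.3. Proposed algorithm: debiased ordering

To reach the threshold, we replace $D$ by a band-limited approximant and remove the effect of the estimation noise by deconvolution.

The algorithm has two parameters, $M>1$ and $\tau>0$. Take a compact neighborhood of $\{\Sigma(G'):M^{-1}I_2\preceq G'\preceq MI_2\}$ among positive definite matrices. By compactness there is a finite set $\mathcal S$ of positive definite matrices such that every $\Sigma$ in this neighborhood satisfies $\Sigma\preceq\Lambda\preceq(1+\tau)^2\Sigma$ for some $\Lambda\in\mathcal S$.

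For each $\Lambda\in\mathcal S$ fix a minimizer $f_\Lambda$ in (1). Fix also a smooth even real function $\chi_\Lambda$ that equals $1$ near $\Omega_\Lambda$ and is supported in $(1+\tau)\Omega_\Lambda$.

**Algorithm 1** (debiased ordering).

1. Put $m=\lceil n/\log p\rceil$, $n'=n-m$ and $T=\sqrt{\log p}/(1+\tau)^2$.
2. Using the first $m$ observations, let $\bar\theta$ minimize $Q_m$ over a $1/m$-net of $\mathcal K_M$, contained in $\mathcal K_M$ and of minimal size.
3. For $i>m$ put $g_i=g(S_i,\bar\theta^TX_i)$. With $\bar J=J(\bar\theta^T\bar\theta)$, compute
$$\check\theta=\bar\theta+\mathcal J_{\bar\theta}^{-1}\Big(\frac1{n'}\sum_{i>m}X_ig_i^T\Big),\qquad\hat\Sigma=\bar J^{-1}\Big(\frac1{n'}\sum_{i>m}g_ig_i^T\Big)\bar J^{-1}.$$
4. Take the first $\Lambda\in\mathcal S$ with $\hat\Sigma\preceq\Lambda\preceq(1+\tau)^2\hat\Sigma$. If there is none, return $\hat\theta=\bar\theta$.
5. Put $f(x)=f_\Lambda(Tx)/T$ and $F=f*W$, where $\mathcal FW(\omega)=\chi_\Lambda(\omega/T)\exp(\omega^T\hat\Sigma\omega/2)$.
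6. Compute $\hat D=\sum_jF(\sqrt{n'}\,\check\theta_j)/\sqrt{n'}$. Return $\hat\theta=\bar\theta$ if $\hat D>0$, and $\hat\theta=\bar\theta^\circ$ otherwise.

**Theorem 3.** *Fix $M>1$ and $\tau,c>0$, and let $n\ge cp^2/\log p$. Then $\|\hat\theta-\theta\|\to0$ in probability, uniformly over $\theta\in\mathcal K_M$ such that*
$$|\beta|_1-|\gamma|_1\ge(1+\tau)^4\,\kappa(\Sigma(\theta^T\theta))\,\frac p{\sqrt{n\log p}}.\tag{5}$$

The algorithm is not told the gap, the radius or the Gram matrix.

**Proof of Theorem 1(b).** Choose $M$ with $\mathcal G_p\subset\mathcal K_M$ for large $p$, and $\tau$ with $(1+\tau)^4<\sqrt{1+\varepsilon}$. Since $\Delta\le\Delta_0$, we have $n\ge cp^2/\log p$ for some $c>0$. By continuity and interchange invariance of $\kappa$, (5) holds on $\Theta_1(\Delta,\infty)$ for large $p$. Theorem 3 shows that $\hat y(x)=\sigma(\hat\beta^Tx)$ and its plug-in classifier are uniformly consistent. ∎

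The proof of Theorem 3 rests on a Gaussian representation of $\check\theta$.

**Lemma 4.** *Let $n\ge cp^2/\log p$, and let $\vartheta$ be whichever of $\theta,\theta^\circ$ is closer to $\bar\theta$. Uniformly over $\theta\in\mathcal K_M$, we have $\|\bar\theta-\vartheta\|\to0$ and $\hat\Sigma-\Sigma(\vartheta^T\vartheta)\to0$ in probability, and on an enlarged probability space*
$$\check\theta=\vartheta+\Xi/\sqrt{n'}+\Upsilon,\qquad\|\Upsilon\|=O_P\big((\log p)^{5/2}/\sqrt n\big).$$
*Given the first $m$ observations and all $g_i$, the rows of $\Xi$ are independent $N(0,\hat\Sigma)$ vectors.*

**Proof of Theorem 3.** By Lemma 4, step 4 finds $\Lambda$ with probability tending to one, and we work on this event. By homogeneity of $D$, $\|D-f\|_\infty=\kappa(\Lambda)/T$. The convolution of $W$ with the $N(0,\hat\Sigma)$ density has Fourier transform $1$ near the spectrum of $f$. Hence
$$\mathbb EF(x+\zeta)=f(x)\qquad\text{for }\zeta\sim N(0,\hat\Sigma).\tag{6}$$

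The support of $\mathcal FW$ has area $O(T^2)$. On it, $\|\omega\|=O(T)$ and $\omega^T\hat\Sigma\omega\le(1+\tau)^{-2}\log p$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\int|W|\le C\|(1+\|x\|^2)W\|_{L^2}\le C\|(1-\partial_1^2-\partial_2^2)\mathcal FW\|_{L^2}\le CT^3p^{1/(2(1+\tau)^2)}.$$
The constants are uniform because $\mathcal S$ is finite. The function $f$ has the same Lipschitz constant as $f_\Lambda$. Thus $F$ has Lipschitz constant $L\le Cp^{1/2-\eta}$ for some $\eta=\eta(\tau)>0$.

Let $D'=\sum_jF(\sqrt{n'}\vartheta_j+\Xi_j)/\sqrt{n'}$. By Lemma 4,
$$|\hat D-D'|\le L\sqrt p\,\|\Upsilon\|=o_P\big(p/\sqrt{n\log p}\big).$$
Condition as in Lemma 4, so that $F$ and $\vartheta$ are fixed. The variance of $D'$ is at most $pL^2\operatorname{tr}\hat\Sigma/n'=O(p^{2-2\eta}/n)$. By (6), its mean differs from $D(\vartheta)$ by at most $p\kappa(\Lambda)/(T\sqrt{n'})$. Lemmas 1 and 4 give $\kappa(\Lambda)\le(1+\tau)\kappa(\Sigma(\theta^T\theta))+o_P(1)$. Since $n'/n\to1$,
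$$|\hat D-D(\vartheta)|\le\big[(1+\tau)^3\kappa(\Sigma(\theta^T\theta))+o_P(1)\big]\frac p{\sqrt{n\log p}}.$$
The quantity $\kappa(\Sigma(\theta^T\theta))$ is bounded away from zero on $\mathcal K_M$. By (5), $\hat D$ has the sign of $D(\vartheta)$ with probability tending to one. In that case $\|\hat\theta-\theta\|=\|\bar\theta-\vartheta\|$, which tends to zero in probability. ∎

Lemma 4 also explains the need for step 5. If $\theta$ has a bounded number of nonzero rows, the direct comparison of norms satisfies
$$D(\check\theta)-D(\vartheta)=\sqrt{2/\pi}\,\Big(\hat\Sigma_{11}^{1/2}-\hat\Sigma_{22}^{1/2}+o_P(1)\Big)\frac p{\sqrt n}.$$
When the limiting variances differ, this error is larger than the critical gap by a factor of order $\sqrt{\log p}$.

On the other hand, $|\check\theta-\vartheta|_1=O_P(p/\sqrt n)$ throughout $\mathcal K_M$. By (2), $n/p^2\to\infty$ suffices for every symmetric norm and fixed gap. The lower bound of Theorem 2(b) is therefore tight up to a logarithmic factor.

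## 3. Conclusions

The joint risk can be minimized consistently when $\log p=o(n)$. Under the $l_1$ ordering this guarantee cannot be extended uniformly to the posterior or to classification. For standard Gaussian features, bounded gaps and large balls, we found the sample size at which such an extension becomes possible, including its leading constant.

For fixed gaps and radii, the difficulty disappears under an ordering by any $l_q$ norm with $q>1$. Different norms express different beliefs about the labeling mechanism, so the choice still has to be justified in each application.

The lower bounds are minimax statements, and the hard parameters have many small coefficients. They do not apply to models with a bounded number of active features. Step 2 of the algorithm is an exhaustive search, and we make no claim about running time. Sharp thresholds for other designs and for growing gaps are not addressed here.

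## Appendix

We use the standard inequalities
$$\mathrm{TV}(P^n,P'^n)\le\sqrt n\,H(P,P'),\qquad H^2(P,P')\le\frac14\int\Big(\log\frac{dP}{dP'}\Big)^2(dP+dP').\tag{7}$$

### A.1. Proof of Lemma 1

Let $\Psi$ be the space of real Schwartz functions whose Fourier transforms vanish on $\Omega_\Sigma$. Let $\kappa'$ be the supremum in the lemma.

If $f$ is admissible in (1) and $\psi\in\Psi$, then $\int f(x)\psi(tx)\,dx=0$ for $t>1$, because the spectra are disjoint. Letting $t\downarrow1$ gives $\int f\psi=0$, so $\kappa'\le\kappa$. Convolving $D$ with a real Schwartz function of integral $1$ and spectrum in $\Omega_\Sigma$ shows that $\kappa<\infty$.

By the Hahn–Banach theorem in $L^1$, there is $r\in L^\infty$ with $\|r\|_\infty=\kappa'$ and $\int(D-r)\psi=0$ on $\Psi$. Since $\Omega_\Sigma$ is symmetric, this identity extends to complex test functions with transforms vanishing on $\Omega_\Sigma$. Hence $f=D-r$ has spectrum in $\Omega_\Sigma$. Take a real Schwartz function $\varphi$ with $\mathcal F\varphi=1$ near $\Omega_\Sigma$. Then $f=D*\varphi-r*\varphi$ almost everywhere, and the right side is smooth and Lipschitz. So $\kappa=\kappa'$ is attained. It is positive because $D$ is not smooth.

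Monotonicity follows from inclusion of the ellipses, and scaling from the map $f\mapsto tf(\cdot/t)$. Together they imply continuity. The map $f(x_1,x_2)\mapsto-f(x_2,x_1)$ gives interchange invariance.

The upper bound in terms of $B$ follows by taking $f_1(x_1)-f_2(x_2)$, where $f_l$ has spectrum in $|\omega_l|\le\Sigma_{ll}^{-1/2}$.

For the lower bound fix $v>\Sigma_{11}^{-1/2}$. For small $\eta$, every $\omega\in\Omega_\Sigma$ with $|\omega_2|\le\eta$ has $|\omega_1|\le v$. Let $\psi_2$ be a Schwartz probability density with spectrum in $[-\eta,\eta]$. Let $\psi_1$ be a real Schwartz function with $\int|\psi_1|=1$ and $\mathcal F\psi_1=0$ on $[-v,v]$. Then $\psi=\psi_1\otimes\psi_2\in\Psi$ and $\int D\psi=\int|x|\psi_1$. By the same duality in one dimension, the supremum of the last integral is $B/v$. Let $v\downarrow\Sigma_{11}^{-1/2}$, and repeat for the second coordinate. ∎

### A.2. Proof of Lemma 2

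The upper bound follows from (7) and the boundedness of $g$. Each of the other two claims involves four vectors, so by rotation invariance we may take $p=4$. Write $s_\theta(x)=\ell(1,\theta^Tx)$.

Near the origin,
$$\log s_\theta(x)=-\log4+\tfrac12(\beta+\gamma)^Tx-\tfrac18\big[(\beta^Tx)^2+(\gamma^Tx)^2\big]+O(\|x\|^4).$$
Thus $s_\theta$ determines $\beta+\gamma$ and $(\beta-\gamma)(\beta-\gamma)^T$, and hence $\theta$ up to interchange. This is the identifiability result of [2].

The derivative of $s_\theta$ in the direction $A=(A_1,A_2)$ is $s_\theta q_A$, where
$$q_A(x)=\sigma(-\beta^Tx)A_1^Tx+\sigma(-\gamma^Tx)A_2^Tx.$$
Suppose $q_A\equiv0$. The linear term at the origin gives $A_2=-A_1$. Since $\beta\ne\gamma$ on $\mathcal K_M$, it follows that $A=0$. Therefore $\langle A,\mathcal J_\theta A\rangle=\mathbb E[q_A^2s_\theta/(1-s_\theta)]$ is positive on the compact set $\mathcal K_M\times\{\|A\|=1\}$. It is also continuous there, which proves the information bound.

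We have $H^2(P_\theta,P_\vartheta)\ge\frac14\mathbb E(s_\theta-s_\vartheta)^2$. If the remaining claim failed, there would be sequences with $\mathbb E(s_{\theta_k}-s_{\vartheta_k})^2/d(\theta_k,\vartheta_k)^2\to0$. After interchanging columns we may assume $d(\theta_k,\vartheta_k)=\|\theta_k-\vartheta_k\|$. Pass to a subsequence along which $\theta_k$, $\vartheta_k$ and $(\vartheta_k-\theta_k)/\|\vartheta_k-\theta_k\|$ converge, the last to a matrix $A$ of norm one. Identifiability forces $\|\theta_k-\vartheta_k\|\to0$. Fatou's lemma then gives $q_A\equiv0$ at the limiting parameter, a contradiction. ∎

### A.3. Proof of Lemma 3

*The priors.* Put $T=\lambda\sqrt{\log p}$ and $\Sigma=\Sigma(G)$. Choose $\eta>0$ with $(1-\eta)\lambda^2>1+5\eta$, and let $L=p^\eta$. The rows of $h_\pm$ are $\xi_j/\sqrt n$, with independent $\xi_j$ drawn as follows:

- with probability $1-L^{-3}$, $\xi_j=\zeta_j/T$, where $\zeta_j\sim\nu_\pm$;
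- with probability $L^{-3}$, $\xi_j\sim N(0,L^2I_2)$.

Then $\mathbb E\|\xi_j\|^2\le C/T^2+2/L=O(T^{-2})$. Hence
$$\mathbb E\|h_\pm\|^2\le Ct^2/p,\qquad\sqrt n\,\mathbb E\|h_\pm\|^2\le Ct/T\to0.\tag{8}$$
This proves (i). Also $T\,\mathbb E|\xi_{jl}|\to\int|x_l|\,d\nu_\pm$, and $T|\xi_{jl}|$ has bounded variance. Chebyshev's inequality gives (ii).

*Reduction to a Gaussian shift.* Fix $h$ and $\theta=\binom{\theta_0}{h}$. Split $X=(X',Z)$ with $X'\in\mathbb R^k$. Put $U=\theta_0^TX'$, $V=h^TZ$ and $g=g(S,U)$.

Define a law $P'_h$ as follows. The vector $X'$ is standard Gaussian, $S$ has conditional probabilities $\ell(\cdot,U)$, and given $(X',S)$ we have $Z\sim N(hg,I_{p-k})$. Then
$$\log\frac{dP_\theta}{dP'_h}=\log\ell(S,U+V)-\log\ell(S,U)-g^TV+\tfrac12\|hg\|^2.$$
By Taylor's formula this is at most $C(\|V\|^2+\|h\|^2)$ in absolute value. If $\|h\|\le1$, then $\mathbb E\|V\|^4\le C\|h\|^4$ under both laws. So (7) gives $H(P_\theta,P'_h)\le C\|h\|^2$, and this bound is trivial for $\|h\|>1$. By (7) and (8), replacing $P_\theta$ by $P'_h$ changes each of the two mixtures by $o(1)$ in total variation.

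Under $P'_h$ the law of $(X',S)$ does not depend on $h$. Condition on all pairs $(X_i',S_i)$, and let $\Gamma$ be the $n\times2$ matrix with rows $g_i^T$. The data columns $(Z_{ij})_{i\le n}$ are independent, with laws $N(\Gamma\xi_j/\sqrt n,I_n)$. Put $\hat J=\Gamma^T\Gamma/n$. When $\hat J$ is invertible, the least squares estimator is sufficient for $\xi_j$ and has law $N(\xi_j,\hat J^{-1})$.

By the law of large numbers, $\hat J$ is invertible and $\hat J^{-1}\succeq(1-\eta)\Sigma$ with probability tending to one. On this event the sufficient statistic can be simulated from an $N(\xi_j,(1-\eta)\Sigma)$ observation by adding independent noise. Let $q_\pm$ be the marginal densities of such an observation under the two priors. By (7), it remains to prove $H^2(q_+,q_-)=o(1/p)$.

*The Hellinger distance.* The transform $\mathcal F(q_+-q_-)$ vanishes for $\omega^T\Sigma\omega\le T^2$. Elsewhere its modulus is at most $2\exp(-(1-\eta)\omega^T\Sigma\omega/2)$. Plancherel's theorem gives
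$$\int(q_+-q_-)^2\le C\exp(-(1-\eta)T^2)=Cp^{-(1-\eta)\lambda^2}.$$
On $\|x\|\le L$, the wide Gaussian component of the priors gives $q_\pm\ge cL^{-5}$. This component cancels in $q_+-q_-$, and the other component has bounded moments of every order. Hence $\int_{\|x\|>L}|q_+-q_-|=O(p^{-2})$, and
$$H^2(q_+,q_-)\le\int\frac{(q_+-q_-)^2}{q_++q_-}\le Cp^{5\eta-(1-\eta)\lambda^2}+O(p^{-2})=o(1/p).\qquad∎$$

### A.4. Proof of Lemma 4

*The pilot estimator.* The net has at most $(Cm)^{2p}$ points. Let $\theta'$ be a net point within $1/m$ of $\theta$. By Lemma 2 and (7), $\mathrm{TV}(P_\theta^m,P_{\theta'}^m)\le C/\sqrt m\to0$.

For any net point $\theta''$, Markov's inequality for the square root of the likelihood ratio gives
$$P_{\theta'}^m\big(Q_m(\theta'')\le Q_m(\theta')\big)\le\exp\big(-mH^2(P_{\theta'},P_{\theta''})/2\big).$$
A union bound and Lemma 2 show that $\rho=\|\bar\theta-\vartheta\|$ satisfies $\rho^2=O_P(p\log m/m)$. Since $n\ge cp^2/\log p$ and $\log n/\sqrt n$ is eventually decreasing,
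$$\sqrt n\,\rho^2=O_P\big(p\log p\,\log n/\sqrt n\big)=O_P\big((\log p)^{5/2}\big).\tag{9}$$
In particular $\rho\to0$ in probability.

From now on we condition on the first $m$ observations. The $g_i$ are bounded, and $\mathbb Eg_ig_i^T=\bar J+O(\rho)$ by Lemma 2. Continuity of $J$ gives the claim about $\hat\Sigma$.

Let $\Pi$ be the orthogonal projection onto the span of the columns of $\bar\theta$ and $\vartheta$. Its rank is at most $4$. Write $\mathcal J=\mathcal J_{\bar\theta}$. Under both $P_{\bar\theta}$ and $P_\vartheta$, the vector $(I-\Pi)X$ is independent of $(\Pi X,S)$. Hence $\mathcal JA=A\bar J$ whenever $\Pi A=0$. As $\mathcal J$ is self-adjoint, it commutes with $A\mapsto\Pi A$.

*The component in the span.* Put $u=\vartheta^TX$, $\bar u=\bar\theta^TX$ and $g=g(S,\bar u)$. We have $\sum_s\ell(s,\bar u)g(s,\bar u)=0$, so Taylor's formula for $\ell$ gives
$$\mathbb E_\vartheta[g\,|X]=\mathbb E_{\bar\theta}[gg^T|X](u-\bar u)+O(\|u-\bar u\|^2).$$
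For $\|A\|=1$ we have $\mathbb E[\|A^TX\|\,\|u-\bar u\|^2]\le C\rho^2$. Thus
$$\|\mathbb E_\vartheta[Xg^T]-\mathcal J(\vartheta-\bar\theta)\|\le C\rho^2.$$
Moreover $\mathbb E\|\Pi Xg^T\|^2\le C$, and $\mathcal J^{-1}$ is bounded by Lemma 2. It follows that
$$\mathbb E\|\Pi(\check\theta-\vartheta)\|\le C(\rho^2+1/\sqrt{n'}).\tag{10}$$

*The orthogonal component.* Let $X_i''$ be new independent standard Gaussian vectors, and put $X_i^*=(I-\Pi)X_i+\Pi X_i''$. The $X_i^*$ are independent standard Gaussian vectors, jointly independent of all $g_i$. So, given the $g_i$, the matrix
$$\Xi=\frac1{\sqrt{n'}}\sum_{i>m}X_i^*g_i^T\bar J^{-1}$$
has independent $N(0,\hat\Sigma)$ rows. By the form of $\mathcal J$ on the orthogonal complement, $(I-\Pi)(\check\theta-\vartheta)=(I-\Pi)\Xi/\sqrt{n'}$. The representation therefore holds with
$$\Upsilon=\Pi(\check\theta-\vartheta)-\Pi\Xi/\sqrt{n'}.$$
Since $\mathbb E\|\Pi\Xi\|^2\le C$, the bound on $\Upsilon$ follows from (9) and (10). All constants depend only on $M$ and $c$, which gives uniformity. ∎
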